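# Learning random polynomial generators using Newton steps on the latent kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a homogeneous polynomial map $F:\mathbb R^n\to\mathbb R^d$ from samples $F(Z)$ whose Gaussian seed $Z$ is hidden. For degree $\omega\ge3$, the known polynomial-time algorithm needs odd $\omega$, outputs of constant tensor rank, and a number of outputs whose exponent grows with $\omega$. We show that generators with dense Gaussian coefficients can be learned from a number of outputs that does not depend on the degree. For any fixed $\gamma>0$, it suffices that $d\ge n^{1+\gamma}$ in odd degree and $d\ge n^{2+\gamma}$ in even degree. The coefficients are recovered up to rotation, to any accuracy $\varepsilon$, in time polynomial in $n$ and $1/\varepsilon$. The method estimates a kernel of the hidden seeds by taking a root of the monomial kernel with Newton steps. These steps contract in a weak norm, and no sample is ever decoded.

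**Keywords:** generative models, polynomial transformations, method of moments, monomial kernel, spherical harmonics.

## 1 Introduction

A generative model turns a short random seed into a long output. The learner sees the outputs but not the seeds, so the map cannot be fitted by regression. Chen, Li, Li and Zhang [5] asked when a polynomial map of a Gaussian seed can be learned efficiently. They answered the question for quadratic maps and for low-rank maps of odd degree, provided the output is very long.

Two cases remained open: maps of degree at least three without low-rank structure, and maps with far fewer outputs than the roughly $n^\omega$ monomials of degree $\omega$. We resolve both at once for random generators.

**Problem description.** Let $\mathrm{Sym}^\omega$ be the space of symmetric tensors of order $\omega$ on $\mathbb R^n$, with the Frobenius norm. A generator has parameters $\theta=(T_1,\dots,T_d)$ with $T_a\in\mathrm{Sym}^\omega$, and outputs $F_a(z)=\langle T_a,z^{\otimes\omega}\rangle$. We observe independent copies of
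$$x=F(Z)+\sigma Z',\qquad (Z,Z')\sim\mathcal N(0,\mathrm I_{n+d}).$$
The model of [5] has $\sigma=0$. Rotating the seed does not change the law of $x$, so the error is measured by
$$\mathrm{dist}(\theta,\theta')^2=\min_{O\in\mathrm O(n)}\sum_a\|T_a-O^{\otimes\omega}T'_a\|^2 .$$
Set $s=1$ if $\omega$ is odd and $s=2$ if $\omega$ is even. We make two assumptions throughout.

**A1.** *The $T_a$ are independent standard Gaussian vectors of $\mathrm{Sym}^\omega$.*

**A2.** *The numbers $\omega\ge3$, $\gamma\in(0,1]$ and $K$ are fixed, and $n$ is large enough in terms of them. We have $n^{s+\gamma}\le d\le n^K$, and $\sigma\in[0,n^K]$ is known.*

**Problem formulation.** Let $\mathbb S$ be the sphere of radius $\sqrt n$, and let $\int$ denote the uniform average over it. By homogeneity,
$$\mu_\alpha:=\int F(z)^\alpha\,dz=\frac{n^{\omega|\alpha|/2}}{\mathbb E\|Z\|^{\omega|\alpha|}}\;\mathbb E_x\prod_a\sigma^{\alpha_a}\mathrm{He}_{\alpha_a}(x_a/\sigma).\tag{1.1}$$
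Here $\mathrm{He}_j$ is the monic Hermite polynomial, and the product reads $x^\alpha$ if $\sigma=0$. The task is to recover $\theta$ from estimates of the moments $\mu_\alpha$ of bounded order.

**Related work.** In [5], smoothed quadratic generators are learned for $n=\widetilde O(\sqrt d)$. Smoothed generators of odd degree whose outputs have constant rank $r$ are learned for $n=\widetilde O(d^{c/(\omega r)})$. A tensor drawn as in A1 has rank at least of order $n^{\omega-1}$, so that result does not apply to it. Earlier, [12] treated structured generators under a conjecture on tensor identifiability. In [1], the authors prove that polynomial decoders are identifiable when the coefficient matrix has full column rank. For dense maps this forces $d$ to be of order $n^\omega$, and no efficient algorithm is given. Worst-case ReLU generators are cryptographically hard to learn [4].

Several of our ingredients are known. The separation between the eigenvalues of a dot-product kernel in high dimension is analysed in [8]. In [2], latent inner products of a geometric graph are read from one eigenspace, and in [11] kernels of different views are composed to isolate a common variable. In [9], a low-rank monomial kernel is fitted through the residual left after projecting it onto an estimated subspace. We use such a residual to cancel noise. The map $X\mapsto3X^2-2X^3$ is due to McWeeny [14], and our last stage is the iterated bias correction of [10].

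**Contribution and outline of the paper.** Our main result, Theorem 6.4, states that under A1 and A2 one can compute $\hat\theta$ with $\mathrm{dist}(\hat\theta,\theta)\le\varepsilon$ from $\mathrm{poly}(n)/\varepsilon^2$ samples in polynomial time. In odd degree this covers $d=n^c$ for every $c>1$. It includes the range $d\ll n^{\omega/2}$, where low-degree bounds for rank-one tensor regression [13] suggest that even a known generator is hard to invert. Unlike the guarantees of [5], ours is average-case and not smoothed.

Section 2 defines the kernel to be estimated and Section 3 the norm in which it is estimated. Section 4 presents the Newton algorithm. Section 5 shows that boundedly many steps reach any inverse polynomial accuracy. Section 6 converts this into recovery of the parameters to arbitrary accuracy.

**Notations.** "Bounded", $\lesssim$ and $\mathrm{poly}$ allow constants that depend on $\omega,\gamma,K$ and on the number of rounds, which never depends on $n$. The symbol $\mathbb E$ refers to $\theta$ unless stated otherwise. For functions, $\|\cdot\|$ is the $L^2$ norm. A *kernel* is a polynomial $f(z,w)$ on $\mathbb S^2$, and $f^\top(z,w)=f(w,z)$. Products of kernels are pointwise. An operator on $L^2(\mathbb S)$ acts on $z$ when written to the left of a kernel, and on $w$ when written to the right.

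## 2 The latent kernel

Put $\hat z=z/\sqrt n$ and $g(z,w)=\langle\hat z,w\rangle$. Let $H_j$ be the space of spherical harmonics of degree $j$, with dimension $N_j\asymp n^j$ and projector $\Pi_j$. Let $h_j$ be the orthonormal polynomials for the law of $g$. As $n\to\infty$, the moments of $g$ tend to those of $\mathcal N(0,1)$, so $h_j$ tends to $\mathrm{He}_j/\sqrt{j!}$.

We use four standard facts. The first follows from hypercontractivity [3], and the others can be found in [6, Chapter 1].

- **(H1)** Polynomials of bounded degree on a product of boundedly many spheres satisfy $\|f\|_{L^4}\lesssim\|f\|$. Hence $\|ff'\|\lesssim\|f\|\|f'\|$.
- **(H2)** The space $H_j$ is irreducible under $\mathrm O(n)$, and $\Pi_j$ has integral kernel $\sqrt{N_j}\,h_j(g)$.
- **(H3)** Fix $z$ and write $w=g\hat z+w_\perp$. Then $H_j=\bigoplus_{i\le j}h_j^{(i)}(g)\,\mathcal Y_i$, where $h_j^{(i)}$ is the $i$th derivative and $\mathcal Y_i$ consists of the harmonic forms of degree $i$ in $w_\perp$.
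- **(H4)** For $u\in H_j$ we have $z_lu\in H_{j+1}\oplus H_{j-1}$, and $\sum_l\|\Pi_{j-1}(z_lu)\|^2=\frac{jn}{n+2j-2}\|u\|^2$.

**Lemma 2.1.** *If a tensor-valued function $X$ on $\mathbb S$ satisfies $\Pi_{\le i}X=0$, then $\|\Pi_{\le i+q}(\hat z^{\otimes q}\otimes X)\|\lesssim n^{-1/2}\|X\|$ for bounded $i,q$.*

*Proof.* Tensoring with $\hat z$ is an isometry. By (H4), every $X$ satisfies
$$\|\Pi_{\le j}(\hat z\otimes X)\|\le\|\Pi_{\le j-1}X\|+O(n^{-1/2})\|X\|.$$
Apply this $q$ times. ∎

By A1, the covariance of $n^{-\omega/4}F_a$ is the monomial kernel $g^\omega=\sum_jc_jh_j(g)$. The sum runs over $j\le\omega$ of the parity of $\omega$. The $c_j$ are bounded and $c_s\gtrsim1$. The integral operator $G$ with kernel $g^\omega$ acts on $H_j$ as the scalar $c_j/\sqrt{N_j}$.

Define
$$t=h_s(g),\qquad \nu=\sqrt{N_s},\qquad (f*f')(z,w)=\nu\int f(z,v)f'(v,w)\,dv,$$
and write $P=\Pi_s$, $P^\perp=\mathrm{Id}-\Pi_{\le s}$ and $\Pi=\Pi_{\le\omega}$. Then $t*f=Pf$ and $f*t=fP$. We call $t$ the *latent kernel*. It is unchanged by a rotation of the seed, so independent estimates of it never need to be aligned.

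**Case study 2.1 (Odd degree).** Here $t=g$, and we set $\ell(t)=t$.

**Case study 2.2 (Even degree).** Here $t=(g^2-1)/\varsigma$ with $\varsigma\to\sqrt2$, and we set $\ell(t)=1+\varsigma t$. Every even polynomial in $g$ is a polynomial in $t$.

In both cases $g^\omega=\ell(t)^p$ with $p=\omega/s$. Its derivative with respect to $t$ is
$$\chi=p\,\ell'\,g^{\omega-s}.$$

A kernel is *admissible* if it has the parity of $\omega$ in each variable. Its centred version is $f^\circ=(\mathrm{Id}-\Pi_0)f(\mathrm{Id}-\Pi_0)$. For admissible $f$, (H2) gives
$$\Pi f=\Pi_0f+\pi(t)*f,\qquad \pi(t)=\sum_{j=s,s+2,\dots,\omega}\frac{\sqrt{N_j}}{\nu}h_j(g).\tag{2.1}$$
The polynomial $\pi$ has coefficients $O(n^{(\omega-s)/2})$.

**Definition 2.1.** A kernel is *observable from* $\mathcal A\subset\{1,\dots,d\}$ if it is an explicit polynomial in the values $F_a(z),F_a(w)$ for $a\in\mathcal A$ and in the moments $\mu_\alpha$ of bounded order supported on $\mathcal A$. This polynomial must have bounded degree and coefficients of size $\mathrm{poly}(n)$.

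Sums, products, transposition, $*$ and $\Pi_0$ preserve observability, because integrating $F(v)^\alpha$ gives $\mu_\alpha$. Each of these operations takes polynomial time. Kernels observable from disjoint sets are independent.

## 3 Kernel estimation in a weak norm

For a random polynomial $f$ on a product of spheres, let $C_f(x,x')=\mathbb Ef(x)f(x')$, which we also view as a positive semidefinite operator. Define
$$[\![f]\!]=\|C_f\|^{1/2}.$$
The $L^2$ norm of $C_f$ is its Hilbert–Schmidt norm, which is monotone on positive semidefinite operators. Noise spread over many directions can therefore have a small weak norm even when its $L^2$ norm is large. We write $O_w(\eta)$ for a term with $[\![\cdot]\!]\lesssim\eta$.

**Lemma 3.1.** *Let $f,f'$ be random polynomials of bounded degree.*

1. *$[\![\cdot]\!]$ is a norm, equal to $\|\cdot\|$ on deterministic functions. A deterministic linear map $L$ satisfies $[\![Lf]\!]\le\|L\|_{\rm op}[\![f]\!]$, where $L$ may be restricted to polynomials of the degree of $f$. In particular, $\mathbb E\langle f,\psi\rangle^2\le\|\psi\|^2[\![f]\!]^2$ for deterministic $\psi$.*
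2. *If $f,f'$ are independent, then $[\![ff']\!]\lesssim[\![f]\!][\![f']\!]$. If they are also kernels, then $[\![f*f']\!]\lesssim\nu[\![f]\!][\![f']\!]$.*

*Proof.* The quantity $[\![f]\!]$ is the Schatten 4-norm of the map $\psi\mapsto\langle f,\psi\rangle$ into square-integrable random variables. This gives part 1.

Independence gives $C_{ff'}=C_fC_{f'}$ pointwise, and (H1) bounds this product. For the composition, multiply $f(z,v)$ and $f'(v,w)$ on $\mathbb S^3$. Then integrate out $v$, which is a map of norm one. ∎

Fix the batch size $m=\lceil n^{s+\gamma/2}\rceil$ and put $\delta=n^{-\gamma/4}$. Then $m^{-1/2}\lesssim\delta/\nu$ and $n^{-1/2}\le\delta$. A batch $\mathcal B$ of $m$ outputs gives the observable kernel
$$\kappa(z,w)=\frac{1}{m\,n^{\omega/2}}\sum_{a\in\mathcal B}F_a(z)F_a(w)=g^\omega+\xi .$$
The noise $\xi$ has degree at most $\omega$ in $z$, so
$$(\mathrm{Id}-\Pi)\xi=0.\tag{3.1}$$

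**Lemma 3.2.** *We have $C_\xi\preceq\frac2mG\otimes G$ and $[\![\xi]\!]\lesssim\delta/\nu$. If $u$ is a kernel of bounded degree independent of $\xi$, then $C_{u*\xi}\preceq W\otimes G$ for a positive semidefinite kernel $W$ of bounded degree with $\|W\|\lesssim\delta^2[\![u]\!]^2$.*

*Proof.* Wick's formula gives $C_\xi=\frac1m(G\otimes G)(\mathrm{Id}+\mathrm{Swap})$, where the swap of the two variables commutes with $G\otimes G$. The first two claims follow since $\|g^\omega\|\lesssim1$. Conditioning on $u$ gives the last domination with
$$W(z,z')=\frac{2\nu^2}{m}\iint C_u\big((z,v),(z',v')\big)\,g(v,v')^\omega\,dv\,dv'.$$
Its norm is bounded using (H1). ∎

## 4 A Newton algorithm for the latent kernel

A Newton step for the equation $\ell(k)^p=\kappa$ divides the residual by $\chi$. Pointwise division is not available, so we construct a left inverse of multiplication by $\chi$ on $H_s$.

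**The division operator.** Fix $z$. For $Y,Y'\in\mathcal Y_i$, the inner product of $\phi(g)Y$ and $\tilde\phi(g)Y'$ equals
$$\langle\phi\tilde\phi\rangle_i:=\int\phi(g)\tilde\phi(g)(1-g^2/n)^i$$
times a factor that depends only on $Y,Y'$. Terms with different $i$ are orthogonal. Using (H3), define $\Lambda_z:H_s\to H_\omega$ by
$$\Lambda_z\big(h_s^{(i)}(g)Y\big)=a_i\,h_\omega^{(i)}(g)Y,\qquad a_i=\frac{\langle(h_s^{(i)})^2\rangle_i}{\langle\chi\,h_s^{(i)}h_\omega^{(i)}\rangle_i},\qquad Y\in\mathcal Y_i,\quad 0\le i\le s.$$
The division operator is $(\mathcal Df)(z,\cdot)=\Lambda_z^*\,\Pi_\omega f(z,\cdot)$.

**Lemma 4.1.** *The operators $\Lambda_z$ and $\mathcal D$ have bounded norm, and $\mathcal Df=(\mathcal Df)P$. If $u=uP$, then $\mathcal D(\chi u)=u$. Moreover, $\mathcal D$ is given by a formula of bounded size, with bounded coefficients, in the operations*
$$f\mapsto tf,\qquad f\mapsto f*t,\qquad f\mapsto f\Pi_0.\tag{4.1}$$

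*Proof.* As $n\to\infty$, $h_\omega^{(i)}$ tends to a nonzero multiple of $\mathrm{He}_{\omega-i}$, and $\chi h_s^{(i)}$ tends to a polynomial of exact degree $\omega-i$. The denominator of $a_i$ therefore has a nonzero limit, which bounds the norms. The choice of $a_i$ gives $\langle\chi u,\Lambda_zu'\rangle=\langle u,u'\rangle$ for $u,u'\in H_s$. This says that $\mathcal D(\chi u)=u$.

Let $P_i$ project, in the variable $w$, onto $V_i=h_s^{(i)}(g)\mathcal Y_i$. For $1\le i\le s$, the ratio $r_i=h_\omega^{(i)}/h_s^{(i)}$ is an even polynomial with bounded coefficients. Taking adjoints,
$$\mathcal Df=a_0\,t\cdot\big((h_\omega(g)f)\Pi_0\big)+\sum_{i=1}^sa_iP_i\big(r_i(g)f\big).$$
All the multipliers are polynomials in $t$. We have $P_0f=t\cdot((tf)\Pi_0)$ and $\sum_iP_if=f*t$, which settles the case $s=1$.

For $s=2$, the map $f\mapsto(g^2f)*t$ acts on $V_1$ and $V_2$ as scalars that tend to $3$ and $1$. An affine function of this map with bounded coefficients therefore separates $P_1f$ from $P_2f$ in $f*t-P_0f$. ∎

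Given a construction of an estimate $k$ of $t$, a *fresh copy* is the same construction run on unused outputs. Let $\widehat{\mathcal D}$ and $\hat\pi$ be obtained from the formulas for $\mathcal D$ and $\pi(t)$ by replacing every occurrence of $t$ with its own fresh copy. Below, $\operatorname{avg}$ averages over the orderings $(i,j,l)$ of $(1,2,3)$.

> **Algorithm 1 (Latent kernel).** Given a target exponent $C$.
>
> **Start.** From three fresh batches, return $c_s^{-3}\operatorname{avg}\,\kappa_i^\circ*\kappa_j^\circ*\kappa_l^\circ$.
>
> **Project.** From three fresh copies, return $\operatorname{avg}\,(3\,k_i^\circ*k_j^\circ-2\,k_i^\circ*k_j^\circ*k_l^\circ)$.
>
> **Newton$_\tau$**, for $\tau\in\{0,1\}$. From fresh copies $k_1,\dots,k_p$ and a fresh batch, form
> $$R_0=\kappa-\prod_{i}\ell(k_i),\qquad R_1=R_0-\Pi_0R_0-\hat\pi*R_0 .$$
> Return $\frac1p\sum_ik_i+\widehat{\mathcal D}R_\tau+(\widehat{\mathcal D}R_\tau)^\top$.
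>
> A *round of type $\tau$* applies Project, Newton$_\tau$ and Project, each to copies of the preceding estimate. Run Start, then $\lceil2\omega/\gamma\rceil$ rounds of type 0, then $\lceil4C/\gamma\rceil$ rounds of type 1.

The recursion has bounded depth and branching. Every estimate is therefore symmetric, admissible and observable from $O(m)=o(d)$ outputs.

Rounds of type 1 cancel the batch noise through (3.1). Since $\pi$ has large coefficients, they need an accurate input, which the rounds of type 0 provide.

## 5 Convergence of the Newton algorithm

### 5.1 Two properties of the division operator

The first lemma shows that $\mathcal D$ damps the batch noise.

**Lemma 5.1.** *If $C_f\preceq W\otimes G$, where $W$ is a positive semidefinite kernel of bounded degree, then $[\![\mathcal Df]\!]^2\lesssim n^{s-\omega}\|W\|$. In particular, for $u$ of bounded degree independent of $\xi$,*
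$$[\![\mathcal D\xi]\!]\lesssim\delta n^{-\omega/2},\qquad[\![\mathcal D(u*\xi)]\!]\lesssim\delta\,n^{(s-\omega)/2}[\![u]\!].\tag{5.1}$$

*Proof.* We have $(\mathcal Df)(z,y)=\langle f(z,\cdot),\psi_{z,y}\rangle$, where $\psi_{z,y}=\Lambda_z(\nu\,t(y,\cdot))\in H_\omega$ and $\|\psi_{z,y}\|^2\lesssim n^s$. By Lemma 4.1, $\psi_{z,y}$ is a polynomial of bounded degree in $(z,y)$. Since $G$ is scalar on $H_\omega$, the operator $C_{\mathcal Df}$ is dominated by the one with kernel
$$\frac{c_\omega}{\sqrt{N_\omega}}\,W(z,z')\,\langle\psi_{z,y},\psi_{z',y'}\rangle .$$

The $L^2$ norm of the last factor equals the Hilbert–Schmidt norm of $\iint\psi_{z,y}\otimes\psi_{z,y}\,dz\,dy$. This self-adjoint operator on $H_\omega$ commutes with rotations, so it is scalar by (H2). Its trace is $O(n^s)$, and so its Hilbert–Schmidt norm is $O(n^s/\sqrt{N_\omega})$. Now (H1) gives the first claim, and Lemma 3.2 gives (5.1). ∎

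The second lemma shows that $\mathcal D$ lowers the degree in $z$ from $\omega$ to $s$, up to a small error.

**Lemma 5.2.** *Every kernel $f$ satisfies $\|P^\perp\mathcal D(\Pi f)\|\lesssim n^{-1/2}\|f\|$.*

*Proof.* By duality it suffices to show $\|\Pi(\Lambda u)\|\lesssim n^{-1/2}\|u\|$ for $u=P^\perp uP$, where $(\Lambda u)(z,\cdot)=\Lambda_zu(z,\cdot)$. Write $u=\langle X(z),w^{\otimes s}\rangle$, with $X$ symmetric and traceless if $s=2$. Then $\|X\|\lesssim\|u\|$ and $\Pi_{\le s}X=0$.

Let $X_l$ be the contraction of $X$ with $l$ copies of $\hat z$, and put $u_l=\langle X_l,w^{\otimes(s-l)}\rangle$. Then $\|X_l\|\le\|X\|$ and $\Pi_{\le s-l}X_l=0$. Substituting $w=g\hat z+w_\perp$ gives the components of $u$:
$$s=1:\ \ P_0u=gu_1;\qquad s=2:\ \ P_0u=\tfrac{n}{n-1}(g^2-1)u_2,\quad P_1u=2g(u_1-gu_2).$$
In both cases $P_su$ is $u_0$ minus the other components. Hence $\Lambda u=\sum_{l\le s}\phi_l(g)u_l$, where $\phi_l$ has bounded coefficients and degree at most $\omega-s+l$.

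The function $\Lambda u$ lies in $H_\omega$ in the variable $w$. Projecting onto $H_\omega$ leaves it unchanged and removes all terms of lower degree in $w$. So, with bounded $b_l$,
$$\Lambda u=\big\langle M(z),w^{\otimes\omega}\big\rangle\,\Pi_\omega,\qquad M=\sum_lb_l\,\hat z^{\otimes(\omega-s+l)}\otimes X_l .$$
The map from a tensor $M$ to the projection of $\langle M,w^{\otimes\omega}\rangle$ on $H_\omega$ has squared norm $n^{\omega/2}c_\omega/\sqrt{N_\omega}\lesssim1$. Finally, Lemma 2.1 gives $\|\Pi M\|\lesssim n^{-1/2}\|X\|$. ∎

### 5.2 Contraction of one round

On symmetric admissible kernels, define
$$Je=P^\perp eP+PeP^\perp,\qquad L_\tau e=e-S_\tau e-(S_\tau e)^\top,\qquad S_\tau e=\mathcal D\big((\mathrm{Id}-\tau\Pi)(\chi e)\big).$$
These maps have bounded norm on kernels of bounded degree.

**Lemma 5.3 (Linearization).** *Start returns $t+O_w(\delta/\nu)$. Suppose that the copies given to a step have errors $e_i=k_i-t$ with $[\![e_i]\!]\lesssim\eta\lesssim\delta/\nu$. Let $\bar e$ be the mean error of $k_1,k_2,k_3$ in Project, or of $k_1,\dots,k_p$ in Newton. Then:*

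1. *Project returns $t+J\bar e+O_w(\delta\eta)$.*
2. *Newton$_0$ returns $t+L_0\bar e+O_w(\delta\eta+\delta n^{-\omega/2})$.*
3. *If $\eta\lesssim\delta n^{-\omega/2}$, then Newton$_1$ returns $t+L_1\bar e+O_w(\delta\eta)$.*

*Proof.* Every product and composition below has independent factors, so Lemma 3.1 applies.

*Start.* Composition with $(g^\omega)^\circ$ is the operator $\sum_{j\ge s}c_j\nu N_j^{-1/2}\Pi_j$, which has bounded norm. The triple composition of $(g^\omega)^\circ$ is
$$\sum_{j\ge s}c_j^3\,\frac{\nu^2}{N_j}\,h_j(g)=c_s^3\,t+O_w(n^{-2}).$$
A term with $q\ge1$ noise factors has weak norm $\lesssim\nu^{q-1}(\delta/\nu)^q\le\delta/\nu$. Also $n^{-2}\lesssim\delta/\nu$.

*Project.* The term with no error factor is $t$. The terms with one error factor sum to
$$3(\bar e^\circ P+P\bar e^\circ)-2(\bar e^\circ P+P\bar e^\circ P+P\bar e^\circ)=J\bar e.$$
The remaining terms have weak norm $\lesssim\nu\eta^2+\nu^2\eta^3\lesssim\delta\eta$.

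*The residuals.* Write $R_0=\xi-v$, where
$$v=\prod_i\ell(k_i)-g^\omega=\chi\bar e+O_w(\eta^2).$$
Then $[\![R_0]\!]\lesssim\delta/\nu$, and (5.1) gives $\mathcal DR_0=-S_0\bar e+O_w(\delta\eta+\delta n^{-\omega/2})$.

For $\tau=1$, put $u=\hat\pi-\pi(t)$, so that $[\![u]\!]\lesssim n^{(\omega-s)/2}\eta$. By (2.1) and (3.1),
$$R_1=-(\mathrm{Id}-\Pi)v+u*v-u*\xi .$$
The hypothesis of part 3 gives $\nu[\![u]\!]\lesssim\delta$. Hence $[\![u*v]\!]\lesssim\delta\eta$ and $[\![R_1]\!]\lesssim\delta/\nu$. By (5.1), $[\![\mathcal D(u*\xi)]\!]\lesssim\delta\eta$. Therefore $\mathcal DR_1=-S_1\bar e+O_w(\delta\eta)$.

*The estimated operator.* Each operation in (4.1) is bounded in the weak norm. Replacing its $t$ by a fresh copy changes its value on an independent $f$ by $O_w(\nu\eta[\![f]\!])$. Since $\nu\eta\lesssim1$, replacing the occurrences one at a time gives
$$[\![(\widehat{\mathcal D}-\mathcal D)R_\tau]\!]\lesssim\nu\eta\,[\![R_\tau]\!]\lesssim\delta\eta .$$
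Parts 2 and 3 follow. ∎

**Lemma 5.4.** *For symmetric admissible $e$ of bounded degree and $\tau\in\{0,1\}$, we have $\|JL_\tau Je\|\lesssim n^{-1/2}\|e\|$.*

*Proof.* Write $Je=u+u^\top$ with $u=P^\perp eP$. Lemma 4.1 gives $\mathcal D(\chi u)=u$. The kernel $\chi u^\top$ has degree at most $\omega$ in $z$, so $\Pi$ fixes it. Consequently
$$S_\tau Je=u+\mathcal D(\Pi f),\qquad f=(1-\tau)\chi u^\top-\tau\chi u,$$
and $\|f\|\lesssim\|e\|$ by (H1). With $v=\mathcal D(\Pi f)$, we obtain $L_\tau Je=-v-v^\top$. Since $v=vP$, we have $Jv=P^\perp v$ and $J(v^\top)=(P^\perp v)^\top$. Lemma 5.2 bounds both terms. ∎

**Theorem 5.5 (Accuracy of Algorithm 1).** *For every fixed $C$, Algorithm 1 returns a kernel $k$ that is observable from $O(m)$ outputs and satisfies $[\![k-t]\!]\lesssim n^{-C}$.*

*Proof.* Consider a round of type $\tau$ whose input error $\eta$ meets the hypotheses of Lemma 5.3. Applying that lemma three times shows that the output error is
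$$JL_\tau J\bar e+O_w\big(\delta\eta+(1-\tau)\delta n^{-\omega/2}\big),$$
where $\bar e$ is an average of input errors. By Lemmas 3.1 and 5.4, the first term is $O_w(\delta\eta)$.

After $j$ rounds of type 0, the error is thus $\lesssim\delta^{j+1}/\nu+\delta n^{-\omega/2}$. For $j=\lceil2\omega/\gamma\rceil$ this is $\lesssim\delta n^{-\omega/2}$, as rounds of type 1 require. Each of those multiplies the bound by $O(\delta)$, and $\delta^{4C/\gamma}=n^{-C}$. ∎

## 6 Convergence of the parameters using bias correction

The error in Theorem 5.5 remains even with infinitely many samples. We now remove it. Put $F_0=1$, and let $I(\theta)$ be the vector of rotation invariants
$$I_{a,b_1,\dots,b_q}(\theta)=\int F_a\prod_{i=1}^qPF_{b_i},\qquad0\le a\le d,\quad1\le b_i\le d,\quad0\le q\le\omega .$$

**Lemma 6.1.** *For every fixed $C'$ there is an explicit polynomial map $\Psi$ of the moments of bounded order, with bounded degree and coefficients of size $\mathrm{poly}(n)$, whose bias*
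$$\rho(\theta)=\Psi(\mu(\theta))-I(\theta)$$
*satisfies $\mathbb E\|\rho(\theta)\|^2\le n^{-2C'}$.*

*Proof.* For each index tuple, run Algorithm 1 on $q$ disjoint sets of outputs that avoid $a,b_1,\dots,b_q$. This gives $k_1,\dots,k_q$ with errors $e_i=O_w(n^{-C})$. Writing $(k*F_b)(z)=\nu\int k(z,w)F_b(w)\,dw$, set
$$\Psi_{a,b_1,\dots,b_q}=\int F_a\prod_i(k_i*F_{b_i}).$$
By observability, this is a polynomial in the moments.

Condition on the outputs in the tuple. The factors $k_i*F_{b_i}=PF_{b_i}+e_i*F_{b_i}$ are then independent, and $[\![e_i*F_{b_i}]\!]\lesssim\nu n^{-C}\|F_{b_i}\|$. For $C\ge1$, Lemma 3.1 bounds the conditional mean squared error of this entry by
$$O(\nu^2n^{-2C})\,\|F_a\|^2\prod_i\|F_{b_i}\|^2.$$
For $b\ge1$, each value $F_b(z)$ is $\mathcal N(0,n^\omega)$. The product of norms therefore has mean $O(n^{\omega(\omega+1)})$, by the inequalities of Hölder and Jensen. There are $O(d^{\omega+1})$ entries, so a large enough $C$ suffices. ∎

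The invariants determine the parameters in a stable way.

**Lemma 6.2.** *There are a constant $C_0=C_0(\omega,K)$ and a polynomial-time map $\mathrm{Rec}$ with the following property. With probability $1-O(n^{-12})$ over $\theta$, every $I'$ with $\|I'-I(\theta)\|\le n^{-C_0}$ satisfies*
$$\mathrm{dist}(\mathrm{Rec}(I'),\theta)\le n^{C_0}\|I'-I(\theta)\| .$$

*Proof.* See Appendix A. ∎

Fix $\Psi$ with $C'=C_0+7$. The bias is a polynomial of bounded degree in Gaussian variables, so its small size forces a small Lipschitz constant.

**Lemma 6.3.** *With probability $1-O(n^{-12})$ over $\theta$, we have $\|\rho(\theta)\|\le n^{-C_0-1}$ and*
$$\|\rho(\theta')-\rho(\theta)\|\le2n^{-C_0-1}\,\mathrm{dist}(\theta',\theta)\qquad\text{whenever }\mathrm{dist}(\theta',\theta)\le1 .$$

*Proof.* Let $D$ be the degree of $\rho$. The Hermite expansion of $\rho$ gives $\mathbb E\|\nabla^j\rho\|_F^2\le D^j\,\mathbb E\|\rho\|^2$. By Markov's inequality, with the stated probability, $\|\nabla^j\rho(\theta)\|_F\le n^{-C_0-1}$ for all $0\le j\le D$.

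Both $\mu$ and $I$ are rotation invariant, so we may assume that $\|\theta'-\theta\|=\mathrm{dist}(\theta',\theta)$. The Taylor expansion at $\theta$ then gives the claim, since $\sum_{j\ge1}1/j!<2$. ∎

> **Algorithm 2 (Parameter recovery).**
>
> 1. Estimate the moments used by $\Psi$ through empirical averages in (1.1), obtaining $\hat\mu$.
> 2. Set $\theta_0=\mathrm{Rec}(\Psi(\hat\mu))$.
> 3. Apply $\theta_{j+1}=\mathrm{Rec}\big(\Psi(\hat\mu)-\rho(\theta_j)\big)$ for $\lceil\log_2(2/\varepsilon)\rceil$ steps, and return the last iterate $\hat\theta$.

Computing $\rho(\theta_j)$ needs no data. It only involves integrals over $\mathbb S$ of known polynomials of bounded degree, and so takes polynomial time. We count real arithmetic operations and symmetric eigendecompositions.

**Theorem 6.4 (Learning random polynomial generators).** *Let A1 and A2 hold, and let $\varepsilon\in(0,1)$. Algorithm 2 uses $\mathrm{poly}(n)/\varepsilon^2$ samples and $\mathrm{poly}(n,1/\varepsilon)$ operations. With probability at least $1-n^{-10}$ over the generator and the samples, it returns $\hat\theta$ with $\mathrm{dist}(\hat\theta,\theta)\le\varepsilon$.*

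*Proof.* Assume the events of Lemmas 6.2 and 6.3. Assume also that $\|\theta\|^2\le2dn^\omega$, which fails with exponentially small probability. The statistics in (1.1) then have variance $\mathrm{poly}(n)$, and $\Psi$ is $\mathrm{poly}(n)$-Lipschitz on the unit ball around $\mu(\theta)$. By Chebyshev's inequality, $\mathrm{poly}(n)/\varepsilon^2$ samples give
$$\|\Psi(\hat\mu)-\Psi(\mu(\theta))\|\le\tfrac14\,\varepsilon\,n^{-C_0}$$
with probability $1-n^{-12}$.

Let $\Delta_j=\mathrm{dist}(\theta_j,\theta)$. The two lemmas give $\Delta_0\le\varepsilon/4+1/n\le1$. For the later iterates,
$$\Psi(\hat\mu)-\rho(\theta_j)-I(\theta)=\big[\Psi(\hat\mu)-\Psi(\mu(\theta))\big]+\big[\rho(\theta)-\rho(\theta_j)\big].$$
If $\Delta_j\le1$, this vector has norm at most $(\varepsilon/4+2\Delta_j/n)\,n^{-C_0}\le n^{-C_0}$. Hence $\Delta_{j+1}\le\varepsilon/4+\Delta_j/2\le1$. By induction, $\Delta_j\le\varepsilon/2+2^{-j}$. ∎

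**Corollary 6.5.** *Under A1 and A2, the law of $F(Z)$ can be properly learned to 2-Wasserstein distance $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$.*

*Proof.* Couple the two generators through the same seed, after the optimal rotation. Their Wasserstein distance is then at most $(\mathbb E\|Z\|^{2\omega})^{1/2}\,\mathrm{dist}(\hat\theta,\theta)$. Apply Theorem 6.4 with $\varepsilon$ reduced by this polynomial factor. ∎

## 7 Conclusion

Random polynomial generators of any fixed degree $\omega\ge3$ can be learned in polynomial time from $n^{1+\gamma}$ outputs in odd degree and $n^{2+\gamma}$ outputs in even degree. The algorithm uses only moments of bounded order and tolerates Gaussian noise of known, polynomially large variance.

The exponent of the running time is large, since the order of the moments grows by a constant factor in every round. The analysis does not reach $d=O(n)$, and it does not cover small perturbations of an arbitrary generator. We also do not know whether about $n^2$ outputs are necessary for efficient learning in even degree.

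## A Proof for Section 6 (Reconstruction from the invariants)

We use the following bound [15, Lemma 5.4]. If $B,B'$ have the same shape and $B$ has full column rank, then
$$\min_{O\text{ orthogonal}}\|B'-BO\|_F^2\le\frac{\|B'B'^\top-BB^\top\|_F^2}{2(\sqrt2-1)\,\sigma_{\min}(B)^2}.\tag{A.1}$$
To *factor* an approximate Gram matrix, we take the nearest positive semidefinite matrix of at most the known rank, which at most doubles the error, and write it as $B'B'^\top$.

*Proof of Lemma 6.2.* We describe Rec on exact data and record the conditioning of each step. We may assume that $\|\theta\|^2\le2dn^\omega$, so that all the invariants have size $\mathrm{poly}(n)$.

*Step 1: an orthonormal basis of $H_s$.* Let the rows of $B\in\mathbb R^{d\times N_s}$ be the coordinates of the $PF_b$ in an orthonormal basis. The entries of $B$ are independent centred Gaussians of variance $n^{\omega/2}c_s/\nu\gtrsim1$. A standard Gaussian $d\times N_s$ matrix has least singular value at least $\sqrt d-\sqrt{N_s}-r$, except with probability $\exp(-r^2/2)$ [7]. Thus $\sigma_{\min}(B)\ge1$ outside an exponentially rare event.

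The invariants $I_{0,b,b'}$ form the matrix $BB^\top$. Factoring it gives $B$ for some orthonormal basis $(u_\alpha)$ of $H_s$. Applying the pseudoinverse $B^+$ to the indices $b_i$ then gives all the numbers
$$\int F_a\,u_{\alpha_1}\cdots u_{\alpha_q},\qquad 0\le a\le d,\quad q\le\omega .\tag{A.2}$$
If $s=1$, the $u_\alpha$ are the coordinates of a rotated seed, and we go to Step 3.

*Step 2: identifying the basis when $s=2$.* For traceless symmetric matrices $U,U',U''$,
$$\int(z^\top Uz)(z^\top U'z)=\tfrac{2n}{n+2}\operatorname{tr}(UU'),$$
$$\int(z^\top Uz)(z^\top U'z)(z^\top U''z)=\tfrac{8n^2}{(n+2)(n+4)}\operatorname{tr}(UU'U'').$$
Rescale the matrices of the $u_\alpha$ and append $\mathrm I/\sqrt n$, obtaining an orthonormal basis $(U_\alpha)$ of $\mathrm{Sym}^2$. Then (A.2) with $a=0$ gives, in this basis, the multiplication table of $U\circ U'=(UU'+U'U)/2$.

Let $X$ be the matrix of $PF_1$, whose coordinates are known from $B$. After a known rescaling, it is distributed as the traceless part of a standard Gaussian vector of $\mathrm{Sym}^2$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of such a Gaussian matrix have density proportional to
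$$\exp(-\|\lambda\|^2/2)\prod_{i<j}(\lambda_i-\lambda_j).$$
When $\lambda_1\le n$, increasing $\lambda_1$ by at most $1/n$ multiplies this density by at least $\exp(-2)$. The event $\{\lambda_1\le n,\ \lambda_1-\lambda_2<n^{-13}\}$ has $n^{12}$ disjoint translates of this kind, so its probability is $O(n^{-12})$. The event $\lambda_1>n$ is exponentially rare. We may therefore assume that the top eigenvalue gap of $X$ is at least $n^{-13}$.

The eigenvalues of the known operator $U\mapsto X\circ U$ are the pairwise means of those of $X$. Its top eigenvector is $vv^\top$, where $v$ is the top unit eigenvector of $X$, and its top gap is at least $n^{-13}/2$. This gives the coordinates of $vv^\top$, with the sign fixed by $\operatorname{tr}(vv^\top)=1$.

Put $y_\alpha=U_\alpha v$. The multiplication table yields
$$\langle y_\alpha,y_\beta\rangle=\langle vv^\top,U_\alpha\circ U_\beta\rangle$$
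and, for each basis element $U$,
$$y_\alpha^\top Uy_\beta=\big\langle vv^\top,\ (U_\alpha\circ U)\circ U_\beta+(U_\beta\circ U)\circ U_\alpha-(U_\alpha\circ U_\beta)\circ U\big\rangle .$$
Orthonormality of the basis gives $\sum_\alpha y_\alpha y_\alpha^\top=(\mathrm I+vv^\top)/2$. The matrix with rows $y_\alpha$ therefore has least singular value $1/\sqrt2$. Factoring its Gram matrix recovers it up to a rotation of $\mathbb R^n$. Its pseudoinverse then recovers every $U_\alpha$ in the same rotated coordinates.

*Step 3: the coefficient tensors.* The $u_\alpha$ are now explicit polynomials in a rotated seed. Every monomial of degree $\omega$ is a product of $p$ elements of $H_0\oplus H_s$. Hence (A.2) determines $\int F_a\,z^{\otimes\omega}=\Sigma T_a$, where $\Sigma$ is the known second-moment operator of $z^{\otimes\omega}$ on $\mathrm{Sym}^\omega$. The top Hermite component gives $\mathbb E_Z\langle T,Z^{\otimes\omega}\rangle^2\ge\omega!\,\|T\|^2$, and $n^\omega/\mathbb E\|Z\|^{2\omega}\to1$. So $\Sigma\succeq\mathrm{Id}$ for large $n$, and we solve for each $T_a$.

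*Stability.* On perturbed data we run the same steps, symmetrizing wherever the exact quantity is symmetric. By (A.1), each computed factor is close to an exact factor. Each choice of exact factors gives a valid exact run, whose output is a rotation of $\theta$.

Every other stage is a polynomial map of bounded degree with polynomially bounded coefficients, a pseudoinverse at a matrix with least singular value at least $1/\sqrt2$, or a top eigenvector with gap at least $n^{-13}/2$. Each of these is $\mathrm{poly}(n)$-Lipschitz within distance $1/\mathrm{poly}(n)$ of its exact input. There are boundedly many stages, and their exponents depend only on $\omega$ and $K$. Composing the bounds gives $C_0$. ∎
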